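# Optimal Plans for Cost-Minimizing Vehicle Routing with Disruption Need Θ(n³ log n) Distinct Routes in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multi-period vehicle routing problem with disruption (VRPMD), a vehicle can be lost on any arc, and demands are met in expectation. The problem is solved by optimizing over a set of candidate routes. We determine how large this set must be to contain an optimal plan. Consider $n$ nodes, $t\le n/2$ customers, and costs that satisfy the triangle inequality. Without disruption, $2t$ distinct routes suffice. With disruption, the worst case for cost minimization is $\Theta(tn^2\log n)$, which reaches $\Theta(n^3\log n)$. Thus each customer can need more routes than the complete network has arcs. This lower bound uses disruption probabilities that depend on the direction of travel. If costs and probabilities are symmetric, and the largest cost is within a constant factor of the geometric mean cost, the worst case is $\Theta(tn^2)$. It is attained with Euclidean distances in the plane and disruption probabilities between 0.01 and 0.10. Both lower bounds concern exact optimality: $O(t\log(1/\varepsilon))$ routes suffice to come within a factor $1+\varepsilon$ of the optimum.

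## 1. Introduction

Relief supplies often have to cross roads on which a vehicle can be damaged or destroyed. Ref. [1] models this situation as the VRPMD. One routing plan is executed in every period, and each load is discounted by the probability that it arrives. The planner weighs cheap but risky paths against expensive but safe ones, and a large demand may be served best by a mixture of paths.

The models in [1] have variables for every route, and there are too many routes to enumerate. The algorithms in Section 5 of [1] therefore rest on the premise that few routes occur in an optimal solution, so that a small, well-chosen set $\Omega$ is enough. Property 4 of [1] shows that routes can be repeated, but the number of different routes is not bounded there.

Our goal is to find this number. It is the size of the smallest $\Omega$ that yields the true optimum, so it limits every method of generating routes, whatever its running time. Table 1 summarizes the results.

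**Table 1.** Worst-case number of distinct routes for $n$ nodes and $t\le n/2$ customers, under the triangle inequality.

| Setting | Distinct routes |
|---|---|
| Fulfillment maximization | at most $2t$ |
| Cost minimization, zero or constant disruption probability | at most $2t$ |
| Cost minimization, symmetric data, bounded ratio of largest to geometric mean cost | $\Theta(tn^2)$ |
| Cost minimization in general | $\Theta(tn^2\log n)$ |
| Cost minimization within a factor $1+\varepsilon$, for $\varepsilon\le 1/2$ | $O(t\log(1/\varepsilon))$ |

The main result is the lower bound in the fourth row. One might expect at most $n^2$ routes per customer, since an acyclic flow decomposes into no more paths than it has arcs. Such a decomposition preserves cost. However, the expected delivery depends on how the arcs are joined into paths, and we show that this forces an extra logarithmic factor.

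Section 2 reviews related work, and Section 3 gives the models and theorems. Section 4 proves the upper bounds. Section 5 constructs the matching instances, and Section 6 concludes.

## 2. Literature Review

The VRPMD extends the split delivery vehicle routing problem (SDVRP). For the SDVRP, Ref. [2] showed that the pattern of split deliveries can be made acyclic, and Ref. [3] gave a worst-case analysis of the savings from splitting. Ref. [1] proved that, under disruption, some optimal solution has at most one route delivering to both members of any pair of customers. Our Property 1 is a statement of the same kind, obtained by the standard vertex count used in [4]. These results control the vehicles that serve several customers. The growth that we find comes from vehicles that serve only one.

A second stream concerns sparse solutions of integer programs. Eisenbrand and Shmonin [5] bounded the support of a solution by a pigeonhole argument, and Ref. [6] sharpened the bound. Ref. [7] showed that, for $m$ constraints and columns of 1-norm at most $A_{\max}$, the worst-case support is asymptotically $m\log A_{\max}$. Our general upper bound is an application of this method. The lower bounds in that literature do not transfer, because they choose the columns freely. In the VRPMD, every walk is a column, its cost and reliability are determined by its arcs, and vehicles can switch paths wherever the paths meet. We know of no earlier nontrivial lower bound on the number of distinct routes in the VRPMD.

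We borrow three further ideas. Lemma 3 is the coin-weighing argument of Erdős and Rényi [8]; see also [9]. The use of quadratic weights and a variance to keep a path on course comes from lower bounds for parametric shortest paths [10,11]. Lemma 2 adapts the light-edge argument of [12, Theorem 5] to two criteria. All three are proved below in the form that we need.

## 3. Models

The network is a complete directed graph on $n$ nodes, including the depot $0$. There are $t\ge1$ *customers*, with demands $d_i>0$. Other nodes have zero demand and can serve as detour points. Arc $(i,j)$ has cost $c_{ij}>0$, and costs satisfy the triangle inequality. The arc is crossed without disruption with probability $p_{ij}\in(0,1]$. Logarithms have base 2.

A *route* $r$ is a closed walk from the depot, and $c_r$ is the sum of its arc costs. Let $\phi_{ir}$ be the product of the arc probabilities up to the first arrival at $i$, or zero if $r$ does not visit $i$. A *plan* $X$ is a multiset of at most $K$ routes, one for each vehicle. Each vehicle has its own loads $y_{ir}\ge0$, with $\sum_i y_{ir}\le Q$. The two problems of [1] are as follows.

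**Cost minimization (VRPMD–1).** Minimize $\sum_{r\in X}c_r$ subject to $\sum_{r\in X}\phi_{ir}y_{ir}\ge d_i$ for every customer $i$.

**Fulfillment maximization (VRPMD–2).** Maximize $\sum_i\sum_{r\in X}\phi_{ir}y_{ir}$ subject to $\sum_{r\in X}\phi_{ir}y_{ir}\le d_i$ for every customer $i$.

### Number of Routes

For a feasible instance, let $\nu$ be the smallest number of distinct routes in an optimal plan.

**Theorem 1.** *Every feasible instance of (VRPMD–1) has $\nu\le t(1+3n^2\log n)$. Conversely, for all sufficiently large $n$ and all $1\le t\le n/2$, some instance has a unique optimal plan, and this plan has $\Omega(tn^2\log n)$ distinct routes. The instance has rational data, symmetric metric costs, and direction-dependent probabilities.*

Call an instance *symmetric* if $c_{ij}=c_{ji}$ and $p_{ij}=p_{ji}$ for all arcs. Let $c_{\max}$ and $c_{\rm geo}$ be the maximum and the geometric mean of the arc costs, and put
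$$D=1+\log(c_{\max}/c_{\rm geo}).$$
For example, $D$ has bounded expectation for Euclidean distances between uniformly random points in a square.

**Theorem 2.** *Every feasible symmetric instance of (VRPMD–1) has $\nu=O(tn^2\log(2D))$. Conversely, for all sufficiently large $n$ and all $1\le t\le n/2$, some symmetric instance with $D=O(1)$ has $\nu=\Omega(tn^2)$. Its costs are unrounded Euclidean distances in the plane, and all its disruption probabilities $1-p_{ij}$ lie in $[0.01,0.10]$.*

Both constructions have optimal plans whose routes are simple cycles. The lower bounds therefore also hold if revisiting a node is forbidden.

## 4. Analytical Properties

In this section, we prove the upper bounds. A vehicle is *dedicated* to customer $i$ if it delivers to $i$ and to no other customer.

**Property 1.** *For any optimal plan of either problem, the loads can be chosen so that at most $t$ vehicles deliver to more than one customer.*

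**Proof.** With the routes fixed, the feasible loads form a polytope. Choose a vertex, which for (VRPMD–2) we take to be optimal. Suppose that $R$ vehicles carry a positive load. The number of positive variables at a vertex is at most the number of tight capacity and demand constraints, and hence at most $R+t$. Each of the $R$ vehicles has a positive variable, so at most $t$ of them have two or more. □

**Property 2.** *We have $\nu\le2t$ for (VRPMD–2). The same holds for feasible instances of (VRPMD–1) in which $p_{ik}\ge p_{ij}p_{jk}$ for all distinct $i,j,k$. This includes the SDVRP and the case of a constant disruption probability.*

**Proof.** Apply Property 1 and remove empty vehicles. In (VRPMD–2), move all vehicles dedicated to $i$ to one most reliable route to $i$, reducing their loads to keep the expected deliveries unchanged. In (VRPMD–1), move them to $(0,i,0)$, which under the hypothesis is both a cheapest and a most reliable route to $i$. □

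When cost and reliability conflict, we use the exchange argument of [5].

**Lemma 1.** *Suppose that each route in a finite multiset has a real value and a vector, called its signature. There is a multiset of these routes with the same cardinality, the same total signature, and no smaller total value, such that no two different subsets of its support agree in both cardinality and total signature.*

**Proof.** Among the multiplicity vectors with the given cardinality and total signature, consider those of maximum value. Let $z$ be the lexicographically largest. If two different subsets of its support agree, let $\delta\ne0$ be the difference of their indicator vectors. Both $z+\delta$ and $z-\delta$ are admissible, so both have maximum value. One of them is lexicographically larger than $z$, a contradiction. □

**Proof of the upper bound in Theorem 1.** Take an optimal plan with loads as in Property 1. No vehicle is empty, because costs are positive. Fix a customer $i$. A vehicle dedicated to $i$ reaches $i$ along a simple path, since deleting a cycle lowers the cost and does not lower $\phi_{ir}$. We may assume that it is fully loaded and returns directly.

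Apply Lemma 1 to these vehicles, with value $\phi_{ir}$ and with the arc incidence vector of the outbound path as signature. This preserves cost, fleet size, and feasibility. Suppose that $N$ distinct paths remain, of which $N_e$ use arc $e$. The arc counts of a set of these paths determine its cardinality, because each path leaves the depot once. Thus all $2^N$ subsets have different arc counts, and
$$2^N\le\prod_e(1+N_e).\tag{1}$$

There are fewer than $n^2$ arcs, and $\sum_eN_e\le nN$. With $s=N/n^2$, the arithmetic–geometric mean inequality gives $2^s\le1+ns$. The function $2^s-1-ns$ is convex, vanishes at zero, and is positive at $s=3\log n$ for $n\ge2$. Hence $N\le3n^2\log n$. We repeat this for every customer and add the at most $t$ routes that serve several customers. □

Next, consider a symmetric instance, and regard opposite arcs as one edge. The *risk* of an edge is $-\log p_e$, and risks add along a walk. A simple path is *efficient* if no walk with the same ends is strictly cheaper and no riskier.

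The *scale* of an edge is $\sigma(e)=1+\lfloor\log(c_{\max}/c_e)\rfloor$. Costs of the same scale differ by a factor less than 2. For each node and scale, list the incident edges of that scale in nondecreasing order of risk. The *rank* $\operatorname{rk}(e)$ is the smaller of the positions of $e$ in the lists of its two ends. At most $2n$ arcs have a given scale and rank.

**Lemma 2.** *For every scale $\sigma$ and integer $1\le d\le n$, an efficient path has at most $9n/d$ edges of scale $\sigma$ and rank at least $d$.*

**Proof.** Let $e_1,\dots,e_s$ be these edges in order, with risks $r_1,\dots,r_s$. After reversing the path if necessary, at least $(s-1)/2$ indices $j\ge2$ satisfy $r_j\le r_{j-1}$. For each such $j$, let $x_j$ be the end of $e_j$ reached first. Let $\Gamma_j$ contain the other ends of the first $d$ edges in the scale-$\sigma$ list of $x_j$. Each of these $d$ edges has risk at most $r_j$.

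Suppose that $w\in\Gamma_i\cap\Gamma_j$ with $j\ge i+4$. The subpath from $x_i$ to $x_j$ contains at least four edges of scale $\sigma$, so the walk $(x_i,w,x_j)$ is strictly cheaper. Its risk is at most $r_i+r_j\le r_i+r_{j-1}$, so it is no riskier. This contradicts efficiency.

Each node therefore belongs to at most four of the sets $\Gamma_j$. It follows that $d(s-1)/2\le4n$, and so $s\le9n/d$. □

**Proof of the upper bound in Theorem 2.** We continue from (1). The $N$ paths are efficient because the plan is optimal. Define
$$a_e=\left(\frac{\operatorname{rk}(e)}{n\sigma(e)}\right)^2,\qquad b_e=\frac1{\sigma(e)^2}\sqrt{\frac n{\operatorname{rk}(e)}}.$$
Then $a_e\le1$ and $1/a_e=b_e^4\sigma(e)^{10}$. Consequently,
$$1+N_e\le(1+a_eN_e)\,b_e^4\,\sigma(e)^{10}.\tag{2}$$

By Lemma 2, the squared ranks of the edges of one scale on an efficient path sum to at most $\sum_{d=1}^n(2d-1)\,9n/d\le18n^2$. Summing over scales gives $\sum_{e\in P}a_e\le18\pi^2/6<30$ for each of the paths $P$. Hence $\sum_ea_eN_e\le30N$.

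Let $m=n(n-1)$ be the number of arcs. We have $\sum_e\sigma(e)\le Dm$, and
$$\sum_eb_e\le\frac{\pi^2}6\cdot2n\sum_{d=1}^n\sqrt{n/d}\le7n^2\le14m.$$
By (1), (2), and concavity of the logarithm,
$$N/m\le\log(1+30N/m)+4\log14+10\log D.$$
Thus $N=O(n^2\log(2D))$ for each customer. □

A small tolerance in cost removes the dependence on $n$.

**Property 3.** *For $0<\varepsilon\le1/2$, every feasible instance of (VRPMD–1) has a feasible plan with $O(t\log(1/\varepsilon))$ distinct routes and at most $1+2\varepsilon$ times the optimal cost.*

**Proof.** Start from Property 1. Consider the vehicles dedicated to one customer, load them fully, and let $C$ be their total cost.

Fewer than $1/\varepsilon$ of them cost more than $\varepsilon C$. Apply Lemma 1 to these, with value $\phi_{ir}$ and signature $\lceil c_r/(\varepsilon^2C)\rceil$. The cost increases by at most $\varepsilon C$. The resulting number $N$ of distinct routes satisfies $2^N\le(1+\varepsilon^{-1})(1+\varepsilon^{-1}+\varepsilon^{-2})$.

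For the remaining vehicles, maximize the total of $\phi_{ir}$ over nonnegative real multiplicities of their routes, keeping their number and total cost fixed. An optimal vertex uses at most two routes. Round the multiplicity of the more reliable route up and the other down. This preserves the number of vehicles, does not reduce the delivery, and adds at most $\varepsilon C$ to the cost. Summing over customers proves the claim. □

## 5. Instance Design

In both constructions, $Q=1$ and no route delivers more than a fixed amount per unit of cost. The demands are chosen so that just one combination of the routes with the best ratio meets them without waste.

### 5.1. Symmetric Networks

**Proof of the lower bound in Theorem 2.** Place the depot at $(0,0)$ and a gate node $g$ at $(1,0)$. Choose the $t$ customers independently and uniformly by arc length on the ellipse $|z|+|z-g|=1000$. Choose the other $n-t-2$ nodes independently and uniformly in the unit disc. Divide the latter, by index, into sets $V_1,V_2$ whose sizes differ by at most one.

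For $a\in V_1$ and $b\in V_2$, the route $(0,a,b,g,i,0)$ has the same cost for every customer $i$, namely
$$C_{ab}=|a|+|a-b|+|b-g|+1000\in[1001,1005].$$

These numbers are almost surely linearly independent over the rationals. Indeed, fix a nonzero rational vector $\delta$. The function $\sum\delta_{ab}C_{ab}$ is real analytic on the connected set of configurations of distinct points in the plane that avoid $0$ and $g$. It is not identically zero, because its continuous extension is not differentiable where a single pair $a,b$ with $\delta_{ab}\ne0$ coincides. Its zero set thus has measure zero, and there are countably many $\delta$.

Also, $c_{\max}\le1000$, and the expectation of $\log(1/c_e)$ is bounded above by an absolute constant for every arc. By Markov's inequality, we can fix positions for which the $C_{ab}$ are independent and $D=O(1)$.

In both directions, set
$$p_{0a}=p_{bg}=p_{gi}=0.99,\qquad p_{ab}=0.99\,C_{ab}/1005.$$
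Give every other edge probability $0.9$. Put $\alpha=0.99^4/1005$, $d_i=\alpha\sum_{a,b}C_{ab}$, and $K\ge t|V_1||V_2|$.

If a route first reaches $i$ along $(0,a,b,g,i)$, then $\phi_{ir}=\alpha C_{ab}\le\alpha c_r$. Any other walk from $0$ to $i$ uses an edge of probability $0.9$ or has at least five edges. Its reliability is at most $0.99^5<999\alpha$. Every route through a customer costs at least 999, so in this case $\phi_{ir}<\alpha c_r$.

Every feasible plan therefore satisfies
$$\sum_id_i\le\sum_r\sum_i\phi_{ir}y_{ir}\le\alpha\sum_rc_r.$$
Using each route $(0,a,b,g,i,0)$ once gives equality, so equality holds throughout in every optimal plan. In such a plan, each vehicle takes a full load to one customer along a path $(0,a,b,g,i)$, and each demand is met exactly.

If $z_{ab}$ vehicles go to $i$ through $a$ and $b$, then $\sum z_{ab}C_{ab}=\sum C_{ab}$. Independence forces every $z_{ab}=1$. Hence $\nu=t|V_1||V_2|=\Omega(tn^2)$. □

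### 5.2. General Networks

In the preceding example, each route to a given customer has an arc of its own. To exceed the number of arcs, we need paths that share arcs but can still be recovered from the arc counts. We use the following matrix.

**Lemma 3.** *For sufficiently large $k$ and $L=\lceil9k/\log k\rceil$, there is a matrix $F\in\{0,1\}^{L\times k}$ such that the only $z\in\mathbb Z_{\ge0}^k$ with $\sum_az_a=k$ and $Fz=F\mathbf1$ is $z=\mathbf1$.*

**Proof.** Choose $F$ uniformly at random. A candidate $z\ne\mathbf1$ has $s\ge1$ zero entries. Condition on the entries of one row of $F$ outside these $s$ columns. The equation for that row then prescribes the sum of $s$ fair bits, so it holds with probability at most $\min\{1/2,s^{-1/2}\}$.

There are at most $k^{2s}$ candidates with $s$ zeros, and at most $4^k$ candidates in total. Separating $s\le\sqrt k$ from $s>\sqrt k$, the failure probability is at most
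$$\sqrt k\,k^{2\sqrt k}\,2^{-L}+4^kk^{-L/4}.$$
This tends to zero. □

#### The network

Let $k$ be the largest integer with $8kL^2\le n/2$, and put $B=kL$. Then $BL=\Theta(n)$ and $k/L=\Theta(\log n)$. Besides the depot, a gate $g$, and the customers, create the following nodes:

- *hubs* $H(j,s,a)$, for $1\le j\le L$, $0\le s\le L$, and $1\le a\le k$, where $j$ is the *class* and $s$ is the *stage*;
- *entries* $U(s,u,\beta)$, for $1\le s\le L$, $0\le u<B$, and $\beta\in\{0,1\}$;
- *exits* $W(s,w,\beta)$, for $2\le s\le2L$, $0\le w<B$, and $\beta\in\{0,1\}$.

There are $2+7BL-B\le n/2$ nodes other than customers. Add further nodes to reach $n$.

The *arcs of class $j$* are $0\to H(j,0,a)$, $H(j,L,a)\to g$, and, for $1\le s\le L$,
$$
\begin{aligned}
H(j,s-1,a)&\to U(s,u,F_{sa}),\\
U(s,u,\beta)&\to W(s+j,w,\beta),\\
W(s+j,w,\beta)&\to H(j,s,a),
\end{aligned}
$$
for all values of $a,u,w,\beta$. No arc belongs to two classes, and no two class arcs are opposite.

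A *proper path* is a path from $0$ to $g$ whose arcs all have the same class. It has $h=3L+2$ arcs and is specified by its class and its labels $a_0,\dots,a_L$, $u_1,\dots,u_L$, and $w_1,\dots,w_L$. A *proper route* to customer $i$ is a proper path followed by $g\to i\to0$.

A proper path is *steady* if each of its three label sequences is constant. The set $S$ of steady paths has size
$$|S|=LkB^2=(BL)^2k/L=\Theta(n^2\log n).\tag{3}$$
We will force every customer to use every path in $S$.

#### Base costs and probabilities

The classes share entries and exits, so we first discourage vehicles from changing class. Define
$$\rho_1=\frac12,\qquad C_j=\rho_j^h,\qquad \rho_{j+1}=\frac{C_j}{4(L+1)},$$
$$\omega=\frac{C_L}{2(2L+3)},\qquad \gamma_j=\frac{C_j-(2L+3)\omega}{L+1}.$$
The sequences $\rho_j$ and $C_j$ decrease, and $\gamma_j\ge C_j/(2(L+1))=2\rho_{j+1}$ for $j\le L$.

Give hubs of class $j$ weight $\gamma_j$, and give all other nodes weight $\omega$. The cost of an arc is the average weight of its ends. These costs are symmetric and satisfy the triangle inequality strictly. A route costs the total weight of its visits, with its start and end counted as one visit. In particular, a proper route of class $j$ costs $C_j$.

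Arcs of class $j$ have success probability $\rho_j$. Arcs from $g$ to customers have probability 1. All remaining arcs, including the reverses of class arcs, have probability $\omega$.

**Lemma 4.** *For these data, $\phi_{ir}\le c_r$ for every route $r$ and customer $i$. Equality holds exactly when $r$ is a proper route to $i$.*

**Proof.** We may assume that $r$ visits $i$. Consider the walk up to its first arrival there. If it uses one of the remaining arcs, then $\phi_{ir}\le\omega<2\omega\le c_r$. Otherwise, it follows class arcs from $0$ to $g$ and then moves to $i$. Let $j$ be the largest class that it uses.

If the walk visits a hub of class $j'<j$, then
$$c_r\ge\gamma_{j'}\ge2\rho_{j'+1}>\rho_j\ge\phi_{ir}.$$

We may therefore assume that all its hubs have class $j$. A step from one hub to the next passes through an entry and an exit. If its middle arc has class $j'\le j$, the stage changes by $1+j'-j$. Thus the stage increases by at most one, and it increases only when all three arcs have class $j$.

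The walk goes from stage 0 to stage $L$, so it traverses at least $h$ arcs of class $j$. It also makes at least $L+1$ visits to hubs and $2L$ visits to entries and exits. Counting the depot, gate, and customer gives
$$\phi_{ir}\le\rho_j^h=(L+1)\gamma_j+(2L+3)\omega\le c_r.$$
Equality on the right requires exactly $L$ steps and a direct return from $i$, which makes the route proper. Conversely, a proper route attains equality throughout. □

#### Selecting the steady paths

Write $C(P)=C_j$ for a proper path $P$ of class $j$. For arc weights $\lambda_e$, write $\lambda(P)=\sum_{e\in P}\lambda_e$. Extend $C$ and $\lambda$ additively to multisets of paths. Let $\mathcal M$ be the finite family of multisets $Y$ of proper paths with $C(Y)=C(S)$.

**Lemma 5.** *There are rational weights $\lambda_e$ on the class arcs such that every $Y\in\mathcal M$ with $Y\ne S$ and $\lambda(Y)=\lambda(S)$ has the same arc counts as $S$ and satisfies*
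$$\sum_{P\in Y}\frac{\lambda(P)^2}{C(P)}<\sum_{P\in S}\frac{\lambda(P)^2}{C(P)}.\tag{4}$$

**Proof.** First, suppose that a multiset of steady paths has the same arc counts as $S$. Fix $j,u,w$, and let $z_a$ be the multiplicity of the steady path of class $j$ with labels $a,u,w$. The arc
$$U(s,u,\beta)\to W(s+j,w,\beta)$$
is used $\sum_aF_{sa}z_a$ times when $\beta=1$, and $\sum_a(1-F_{sa})z_a$ times when $\beta=0$. Hence $Fz=F\mathbf1$ and $\sum_az_a=k$. Lemma 3 gives $z=\mathbf1$, so the multiset is $S$.

Next, we distinguish steady paths from other proper paths. For a proper path $P$, put $v_s=Bu_s+w_s$. Let bars and $\operatorname{Var}$ denote means and variances over $a_0,\dots,a_L$ or over $v_1,\dots,v_L$. With $M=5(L+1)kB^2$, define
$$T(P)=\frac1L\sum_{s=1}^L(Bu_sa_{s-1}+w_sa_s),$$
$$\ell(P)=M\bar a+\bar v,\qquad \tau(P)=M^2\,\overline{a^2}+\overline{v^2}+2M\,T(P).$$
Each summand in these expressions depends only on the labels at the ends of one arc. Both $\ell$ and $\tau$ are therefore sums of arc weights. Moreover,
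$$\tau(P)-\ell(P)^2=M^2\operatorname{Var}(a)+\operatorname{Var}(v)+2M\bigl(T(P)-\bar a\bar v\bigr).$$

If the sequence $a$ is constant, then $T(P)=\bar a\bar v$, and the right side equals $\operatorname{Var}(v)$. Otherwise, two of its terms differ by at least one, so $\operatorname{Var}(a)\ge1/(2(L+1))$. Both $T(P)$ and $\bar a\bar v$ lie in $[0,kB^2]$, so the right side is then at least
$$\frac{M^2}{2(L+1)}-2MkB^2>0.$$
Since $v_s$ determines $u_s$ and $w_s$, we conclude that $\ell(P)^2\le\tau(P)$, with equality exactly for steady paths.

Now let $Y\ne S$ have the same arc counts as $S$. By the first paragraph, $Y$ contains a path that is not steady. Each arc has only one class, so $\sum_P\tau(P)/C(P)$ depends only on arc counts. Therefore,
$$\sum_{P\in Y}\frac{\ell(P)^2}{C(P)}<\sum_{P\in Y}\frac{\tau(P)}{C(P)}=\sum_{P\in S}\frac{\tau(P)}{C(P)}=\sum_{P\in S}\frac{\ell(P)^2}{C(P)}.$$

These finitely many strict inequalities persist for all $\lambda$ near $\ell$. For each $Y\in\mathcal M$ whose arc counts differ from those of $S$, the equation $\lambda(Y)=\lambda(S)$ defines a hyperplane. Choose a rational $\lambda$ near $\ell$ outside these finitely many hyperplanes. □

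#### The final instance

**Proof of the lower bound in Theorem 1.** Let $\eta>0$ be small. For each arc $e$ of class $j$, add $\eta\lambda_e$ to the costs of $e$ and its reverse, and change the probability of $e$ to
$$\rho_j(1+\eta\lambda_e/C_j).$$
For small $\eta$, the costs remain positive, symmetric, and metric, and all probabilities lie in $(0,1]$. A proper route with path $P$ now costs $C(P)+\eta\lambda(P)$. Its success probability is
$$\phi_P(\eta)=C(P)+\eta\lambda(P)+\frac{\eta^2}{2C(P)}\Bigl(\lambda(P)^2-\sum_{e\in P}\lambda_e^2\Bigr)+O(\eta^3).\tag{5}$$

Set $d_i=\sum_{P\in S}\phi_P(\eta)$ for each customer, and take any $K\ge t|S|$. Let $X^*$ be the plan that uses, for every customer, the proper route of every steady path once. This plan is feasible. We claim that it is the unique optimal plan for all sufficiently small $\eta$.

Suppose not. For small $\eta$, arc costs are bounded away from zero and the cost of $X^*$ is bounded, so only finitely many plans can compete with it. Hence one plan $X\ne X^*$ is feasible and costs no more than $X^*$ along a sequence $\eta\to0$.

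A vehicle on route $r$ has total expected delivery at most $\max_i\phi_{ir}$, where $i$ ranges over the customers. Passing to the limit, the base data satisfy
$$tC(S)\le\sum_{r\in X}\max_i\phi_{ir}\le\sum_{r\in X}c_r\le tC(S).$$
By Lemma 4, every route in $X$ is proper. Let $Y_i$ be the multiset of proper paths that $X$ uses for customer $i$. Along the sequence,
$$\sum_{P\in Y_i}\phi_P(\eta)\ge\sum_{P\in S}\phi_P(\eta)\quad\text{for every }i,\tag{6}$$
$$\sum_i\bigl(C(Y_i)+\eta\lambda(Y_i)\bigr)\le t\bigl(C(S)+\eta\lambda(S)\bigr).\tag{7}$$

We compare successive powers of $\eta$, using (5).

*Order zero.* Inequality (6) gives $C(Y_i)\ge C(S)$ for every $i$, and (7) forces equality. Thus $Y_i\in\mathcal M$.

*Order one.* Now (6) gives $\lambda(Y_i)\ge\lambda(S)$ for every $i$, and (7) again forces equality.

*Order two.* Since $X\ne X^*$, some $Y_i$ differs from $S$. By Lemma 5, it has the same arc counts as $S$. The terms $\sum_{e\in P}\lambda_e^2/C(P)$ therefore have the same total on both sides of (6). By (4), the coefficient of $\eta^2$ is strictly smaller on the left. This contradicts (6) for small $\eta$.

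The claim follows. Choose a sufficiently small rational $\eta$. By (3), the unique optimal plan has $t|S|=\Theta(tn^2\log n)$ distinct routes. □

## 6. Conclusions and Future Research Directions

The premise that a small route set suffices holds with a linear bound for fulfillment maximization, and for cost minimization at any fixed tolerance. For exact cost minimization, the best possible general bound is $\Theta(n^3\log n)$. It falls to $\Theta(n^3)$ on symmetric networks with bounded $D$. No improvement in route generation can reduce these worst-case sizes.

Our lower bounds use finely balanced data, and Property 3 shows that very close ties are unavoidable. The planar construction does not apply to the rounded distances used in the experiments of [1]. The general construction uses extremely small probabilities, and we claim no polynomial bound on its encoding length.

Two questions remain. The first is whether $O(n^3)$ routes suffice for all symmetric metric instances, without a restriction on $D$. The second is whether the factor $\log n$ in Theorem 1 can be forced with data of polynomial encoding length.
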